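# Minimax Oracle Complexity of Empirical Risk Minimization with Data-Smooth Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study empirical risk minimization for smooth, strongly convex losses whose gradients are $\eta$-Hölder in the $d$-dimensional data. Jadbabaie, Makur, and Shah showed that $\tilde O((p/\epsilon)^{d/(2\eta)})$ gradient queries suffice to reach accuracy $\epsilon$ with $p$ parameters. We determine the optimal number of queries. Let $\sigma$ be the condition number, $\Delta$ the initial optimality gap, and $R=pL_2^2/(\mu\epsilon)$, where $L_2$ is the Hölder constant and $\mu$ the strong convexity constant. For every $d$ and $\eta$, and for sufficiently large $p$, the minimax complexity of randomized algorithms has order
$$\sqrt\sigma\,\log(\Delta/\epsilon)+R^{\frac{d}{2\eta+d}}+\sigma^{\frac{2\eta}{4\eta+d}}R^{\frac{d}{4\eta+d}},$$
with no logarithmic gap. The constant in the upper bound is $e^{O(d)}$ when $\eta=\Theta(d)$, so the data dimension may be logarithmic in the sample size. We also give a deterministic method. For $\eta>d$ and $R\ge\sigma^2$ it uses $O(\sqrt\sigma\log(\Delta/\epsilon)+\sqrt\sigma\,(R/\sigma)^{d/(2\eta)})$ queries, which is optimal among deterministic algorithms for large $p$.

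**Keywords:** Empirical risk minimization · Oracle complexity · Hölder smoothness · Variance reduction · Cubature

## 1 Introduction

In *empirical risk minimization* (ERM), one is given samples $\mathcal D=(x^{(1)},\dots,x^{(n)})$ in $[0,1]^d$ and a loss $f:[0,1]^d\times\mathbb R^p\to\mathbb R$, and minimizes
$$F(\theta)=\frac1n\sum_{i=1}^n f(x^{(i)};\theta). \tag{1}$$
Gradient descent (GD), stochastic gradient descent (SGD), and their usual refinements treat the summands as unrelated functions. Jadbabaie, Makur, and Shah [8] observed that smoothness in $x$ allows most of the $n$ gradients to be inferred rather than queried. Their main theorem bounds the oracle complexity of their method, LPI-GD, by $O((p/\epsilon)^{d/(2\eta)}\log(p/\epsilon))$ when $\eta>d\ge19$. The constant is doubly exponential in $d$.

We ask how many queries this problem requires, jointly in the accuracy, the parameter dimension, and the condition number. Table 1 compares our bounds with earlier ones.

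**Table 1.** Oracle complexities for strongly convex losses. The first four rows suppress some problem constants.

| Method | Type | Oracle complexity |
|---|---|---|
| LPI-GD [8] | deterministic | $\tilde O(\sigma(p/\epsilon)^{d/(2\eta)})$ |
| Accelerated LPI-GD [19] | deterministic | $\tilde O(\sqrt\sigma(p/\epsilon)^{d/(2\eta)})$ |
| PPI-GD [12] | deterministic | $\tilde O((p/\epsilon)^{d/(2\eta)})$ for fixed $\sigma$ |
| CARGO [6] | randomized | $O(\epsilon^{-d/(2+d)})$ for $\eta=1$ and fixed $\sigma$ |
| Theorem 1 | randomized | $O\big(\sqrt\sigma\log\frac\Delta\epsilon+R^{\frac d{2\eta+d}}+\sigma^{\frac{2\eta}{4\eta+d}}R^{\frac d{4\eta+d}}\big)$ |
| Theorem 2, case $\eta>d$ | deterministic | $O\big(\sqrt\sigma\big[\log\frac\Delta\epsilon+R^{\frac d{4\eta}}+(R/\sigma)^{\frac d{2\eta}}\big]\big)$ |

Our contributions are as follows.

1. We give a randomized algorithm (Theorem 1) and a matching lower bound for all randomized algorithms (Theorem 3). At high accuracy, the leading term does not depend on $\sigma$. At intermediate accuracy, a different power law holds.
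2. We give a deterministic algorithm (Theorem 2) whose leading term improves on that of accelerated LPI-GD by a power of $\sigma$. It is optimal for $R\ge\sigma^2$, $\eta\ne d$, and large $p$.
3. We show that the advantage over GD and SGD persists for $d\le c\log n$ (Proposition 3). This is the scaling that [8] proposed as a goal.
4. We settle the question in [8] about the dependence on $p$. The optimal powers are $p^{d/(2\eta)}$ for deterministic algorithms and $p^{d/(2\eta+d)}$ for randomized ones.

The rest of this section reviews earlier work and fixes the model. Section 2 states the results, and Sections 3–5 prove them.

### 1.1 Related Literature

Two papers directly improve on [8]. Trimbach, Nguyen, and Uribe [19] reduce the factor $\sigma$ to $\sqrt\sigma$ by acceleration. Lee, Lu, and Makur [12] use piecewise tensor-product interpolation to extend the admissible dimension from $O(\log\log n)$ to $O(\log^\gamma n)$ for any $\gamma<1/2$. Both keep the exponent $d/(2\eta)$, and neither proves lower bounds.

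A second line of work uses a surrogate for $x\mapsto\nabla_\theta f(x;\theta)$ as a control variate. Nobile, Raviola, and Schaeffer [16] fit the surrogate by least squares, and express their guarantees through best approximation errors. Geiersbach, Pflug, and Uihlein [6] use nearest neighbors. For jointly Lipschitz gradients, and under a lower mass condition on the sampling measure, they obtain root mean square error $O(Q^{-1/2-1/d})$ after $Q$ queries, with a matching lower bound. They do not need the individual losses to be convex. Thus the power of $\epsilon$ in Theorem 1 is known for $\eta=1$, and for general $\eta$ it corresponds to Bakhvalov's rate for randomized integration [2]. To our knowledge, the joint characterization in $\epsilon$, $p$, and $\sigma$ is new for every $\eta$, as is the deterministic bound.

We use several known techniques.

- The randomized method adapts accelerated variance reduction [9, 1], in a form close to [21]. Such methods were analyzed under additive noise in [10].
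- The deterministic method starts from Carathéodory–Tchakaloff compression [17], which was applied to gradient descent in [5]. We order the nodes by repeated halving, with a vertex argument in the spirit of [3]. Controlling prefix sums through the order of examples is also the idea behind [13]. Averaging the query points separately for each component comes from [11], and predicting a gradient by its previous value goes back to [18].
- The lower bounds use the chain functions of [14, 15], the smoothing idea of [7], the finite-sum constructions of [20], and a bounded change of variables as in [4]. The additional difficulty is that every coordinate of the gradient must be Hölder in the data.

### 1.2 Notation

Let $[k]=\{1,\dots,k\}$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. Gradients of $f$ are taken in $\theta$. We write $\nu$ for the empirical distribution of $\mathcal D$, and $\nu(g)=\int g\,d\nu$. The symbols $\lesssim,\gtrsim,\asymp$ hide constants that depend only on $d$ and $\eta$. The Bregman divergence of $\varphi$ is $B_\varphi(a,b)=\varphi(a)-\varphi(b)-\langle\nabla\varphi(b),a-b\rangle$.

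### 1.3 Smoothness Assumptions and Approximate Solutions

We adopt the three assumptions of [8], now for arbitrary $d\ge1$ and $\eta>0$. Put $l=\lceil\eta\rceil-1$.

1. **Smoothness in parameter.** Each $\nabla f(x;\cdot)$ is $L_1$-Lipschitz.
2. **Smoothness in data.** For every $\theta$, each coordinate $g$ of $\nabla f(\cdot;\theta)$ is $l$ times differentiable, and $|\partial^sg(x)-\partial^sg(x')|\le L_2\|x-x'\|_1^{\eta-l}$ for all multi-indices with $|s|=l$.
3. **Strong convexity.** Each $f(x;\cdot)$ is $\mu$-strongly convex.

Let $\theta_*$ minimize $F$, and set $\mathcal E(\theta)=F(\theta)-F(\theta_*)$. A loss is *admissible* if it satisfies these assumptions and $\mathcal E(0)\le\Delta$. A possibly random point $\theta$ is an *$\epsilon$-approximate solution* if $\mathbb E\,\mathcal E(\theta)\le\epsilon$. Throughout,
$$\sigma=\frac{L_1}\mu,\qquad R=\frac{pL_2^2}{\mu\epsilon},\qquad \Delta\ge2\epsilon .$$

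We use $\mathcal E(\theta)\ge\frac\mu2\|\theta-\theta_*\|^2$ freely. We also use [15, Theorem 2.1.5]: a convex $\varphi$ with $L_1$-Lipschitz gradient satisfies
$$\frac1{2L_1}\|\nabla\varphi(a)-\nabla\varphi(b)\|^2\le B_\varphi(a,b)\le\frac{L_1}2\|a-b\|^2, \tag{2}$$
and for convex $\varphi$ the right inequality implies that $\nabla\varphi$ is $L_1$-Lipschitz.

### 1.4 Oracle Complexity

An algorithm knows $\mathcal D$ and the problem constants. It may query $\nabla f(x;\theta)$ at any adaptively chosen $(x,\theta)\in[0,1]^d\times\mathbb R^p$. As in [8], only queries are counted, and we make no claims about arithmetic cost.

Let $\Gamma_{\rm ran}$ be the least $Q$ such that some randomized algorithm, making at most $Q$ queries, returns an $\epsilon$-approximate solution for every $n$, every $\mathcal D$, and every admissible loss. Define $\Gamma_{\rm det}\ge\Gamma_{\rm ran}$ in the same way for deterministic algorithms.

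## 2 Main Results and Discussion

### 2.1 Piecewise Polynomial Interpolation and Cubature

Partition $[0,1]^d$ into $m^d$ cubes of side $1/m$, called *cells*. We take them half-open, except at the boundary, so that dyadic partitions are nested. Let $\mathcal P_m^k$ be the space of functions that are polynomials of total degree at most $k$ on each cell. Put
$$D=\binom{l+d}d,\qquad D_2=\binom{2l+d}d,\qquad \delta_m=\frac{\sqrt p\,L_2}{l!}\Big(\frac d{2m}\Big)^{\eta}.$$
By Taylor expansion (Appendix A), for each $\theta$ there is $q\in(\mathcal P_m^l)^p$ with
$$\sup_x\|\nabla f(x;\theta)-q(x)\|\le\delta_m. \tag{3}$$

Our first tool is classical interpolation at Fekete points, chosen here among the training samples.

**Proposition 1 (Interpolation).** *For every $m$, there is a linear operator $\mathcal I_m$ on functions on $\mathcal D$, independent of $f$, that reads its argument at no more than $Dm^d$ samples and satisfies*
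$$\|\nabla f(x;\theta)-[\mathcal I_m\nabla f(\cdot;\theta)](x)\|\le(1+D)\delta_m\qquad(x\in\mathcal D,\ \theta\in\mathbb R^p).$$

The second tool controls all partial sums of a cubature rule at once. An *ordered rule* is a list $(x_i,w_i)_{i\in[T]}$ of training samples, possibly repeated, with positive weights summing to one. For $h\in\mathbb R^{p\times T}$ with columns $h_i$, write $\bar h=\sum_iw_ih_i$ and $\|h\|_w^2=\sum_iw_i\|h_i\|^2$. We identify a function $q$ with the array $(q(x_i))_i$.

A *frame* for the rule consists of a matrix $A\in\mathbb R^{T\times(T+1)}$ and unit vectors $\Phi_0,\dots,\Phi_T\in\mathbb R^{T+1}$, with $\Phi_T=\Phi_0$, such that
$$hA\Phi_i=\sum_{j\le i}w_j(h_j-\bar h)\qquad\text{for all }h\text{ and }0\le i\le T. \tag{4}$$

**Proposition 2 (Ordered Cubature).** *Let $J\ge0$ be an integer, let $\rho_0\ge\dots\ge\rho_{J+1}=1$, and put*
$$N=2^{Jd},\qquad Z=\Big(\sum_{k=0}^J\sqrt{2^{kd}\rho_k}\Big)^2.$$
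*There is an ordered rule with $T\le5D_2N$ and $w_i\le1/N$ that agrees with $\nu$ on $\mathcal P^l_{2^J}$. It has a frame such that, for all $h$,*
$$\|hA\|\le\frac{2Z}N\max_{0\le k\le J+1}\frac{e_k(h)}{\rho_k},$$
*where $e_0(h)=\|h\|_w$ and $e_k(h)=\min\{\|h-q\|_w:q\in(\mathcal P^l_{2^{k-1}})^p\}$ for $k\ge1$.*

### 2.2 Randomized and Deterministic Algorithms

#### 2.2.1 Description of Algorithms

Each algorithm below is one *stage*. It turns a $2\epsilon$-approximate solution $\theta_0$ into an $\epsilon$-approximate solution. The full method starts at $0$ and runs $\lceil\log_2(\Delta/\epsilon)\rceil$ stages, with targets $\dots,4\epsilon,2\epsilon,\epsilon$.

The randomized stage is an accelerated variance-reduced method whose snapshot gradients are interpolated. Interpolation error then causes variance but no bias.

**Algorithm 1** (randomized stage).

1. Set $R'=(1+D)^2\delta_1^2/(\mu\epsilon)$ and
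$$m_*=\min\big\{R'^{\frac1{2\eta+d}},\,(R'/\sqrt\sigma)^{\frac2{4\eta+d}}\big\},\qquad m=\lceil m_*\rceil,\qquad N=Dm^d,$$
$$S=\Big\lceil\max\Big\{16,\sqrt{\frac{512\sigma}N},\frac{32R'}{Nm^{2\eta}}\Big\}\Big\rceil,\qquad\tau=\frac8S,\qquad\alpha=\frac8{\mu NS}.$$
2. Set $z=\omega_0=\theta_0$. For $s=1,\dots,S$:
   - Compute $c=\mathcal I_m\nabla f(\cdot;\omega_{s-1})$.
   - Repeat $N$ times: draw $X\sim\nu$ and set
$$y=(1-\tau)\omega_{s-1}+\tau z,\qquad g=\nabla f(X;y)-c(X)+\nu(c),$$
$$y^+=y-\tau\alpha g,\qquad z\leftarrow z-\alpha g.$$
   - Let $\omega_s$ be the average of these $N$ points $y^+$.
3. Return $\frac1S\sum_{s=1}^S\omega_s$.

The deterministic stage cycles through an ordered rule. Cyclic steps drift because the individual gradients do not vanish at the optimum. An auxiliary matrix $U$ learns this drift in the coordinates of the frame and cancels it.

**Algorithm 2** (deterministic stage).

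1. Let $J\ge0$ be the least integer with $\delta_{2^J}^2\le\mu\epsilon/16$. Apply Proposition 2 with $\rho_0=\sqrt\sigma$ and $\rho_k=\min\{\sqrt\sigma,2^{(J+1-k)\eta}\}$ for $1\le k\le J+1$. Set
$$K=\Big\lceil400\Big(\frac ZN+\sqrt{\frac\sigma N}\Big)\Big\rceil,\qquad\alpha=\frac{160}{\mu K},\qquad\kappa=\frac{\alpha L_1}N,$$
$$\phi_i=\Phi_i-\Phi_{i-1},\qquad\xi_i=\big(2+\tfrac12\|\phi_i\|^2\big)^{-1}.$$
2. For $i\in[T]$, set $y_i^0=\theta_0$ and $g_i^0=\nabla f(x_i;\theta_0)$. Set $u=\theta_0$ and $U=\theta_0\Phi_0^{\mathsf T}-\alpha g^0A$, where $g^0$ has columns $g_i^0$.
3. For $k=1,\dots,K$, and within each $k$ for $i=1,\dots,T$, set
$$\begin{aligned}
\theta_i^k&=\xi_i(2u-U\phi_i-\alpha w_ig_i^{k-1}),\\
y_i^k&=\frac{(\kappa+k-1)y_i^{k-1}+\theta_i^k}{\kappa+k},\qquad g_i^k=\nabla f(x_i;y_i^k),\\
v_i^k&=\xi_i(2u-U\phi_i-\alpha w_ig_i^k),\\
u&\leftarrow2v_i^k-u,\qquad U\leftarrow U+v_i^k\phi_i^{\mathsf T}.
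\end{aligned}$$
4. Return $\bar y=\sum_iw_iy_i^K$.

Both methods query only training samples, and neither needs any condition on how the samples are spread.

#### 2.2.2 Analysis of Algorithms

Define
$$\Psi(R)=R^{\frac d{2\eta+d}}+\sigma^{\frac{2\eta}{4\eta+d}}R^{\frac d{4\eta+d}}.$$

**Theorem 1 (Randomized Oracle Complexity).** *Restarted Algorithm 1 returns an $\epsilon$-approximate solution using at most*
$$C(d,\eta)\big[\sqrt\sigma\log(\Delta/\epsilon)+\Psi(R)\big]$$
*queries. Here $C(d,\eta)=C_0(1+\eta/d)\,240^dD$, and $C_0$ is an absolute constant.*

**Theorem 2 (Deterministic Oracle Complexity).** *Restarted Algorithm 2 returns an $\epsilon$-approximate solution using*
$$\lesssim\ \sqrt\sigma\log(\Delta/\epsilon)+\sqrt\sigma\,R^{\frac d{4\eta}}+\Xi\,R^{\frac d{2\eta}}$$
*queries. Here $\Xi=\sigma^{\frac12-\frac d{2\eta}}$ if $\eta>d$, $\Xi=\log^2(2\sigma)$ if $\eta=d$, and $\Xi=1$ if $\eta<d$.*

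The explicit constant in Theorem 1 allows $d$ to grow with $n$.

**Proposition 3 (Logarithmic Data Dimension).** *Fix $a,t,t'>0$. Suppose that $\mu,L_1,L_2=\Theta(1)$, $p/\epsilon=O(n^a)$, $\Delta/\epsilon\le\mathrm{poly}(n)$, and $tad/2\le\eta\le t'd$. There is $c=c(a,t,t')>0$ such that, whenever $d\le c\log n$, restarted Algorithm 1 uses $O(n^{1/t-c})$ queries.*

In this regime, [8] beats the GD and SGD bounds by proving a bound of $n^{1/t+o(1)}$ for $d=O(\log\log n)$. The same bound is obtained in [12] for $d=O(\log^\gamma n)$ with $\gamma<1/2$.

### 2.3 Lower Bounds

**Theorem 3 (Lower Bounds).** *Let $\Delta\ge1000\epsilon$.*

*(a) For all $p\ge1$ and $\sigma\ge1$, we have $\Gamma_{\rm ran}\gtrsim R^{d/(2\eta+d)}$ and $\Gamma_{\rm det}\gtrsim R^{d/(2\eta)}$.*

*(b) Let $\sigma\ge4$. There is $p_0$, depending only on $\sigma$ and $\Delta/\epsilon$, such that for $p\ge p_0$,*
$$\Gamma_{\rm ran}\gtrsim\sqrt\sigma\log(\Delta/\epsilon)+\Psi(R).$$

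*(c) If the hypotheses of (b) hold and $p\ge\sigma(R/\sigma)^{d/(2\eta)}$, then $\Gamma_{\rm det}\gtrsim\sqrt\sigma\,(R/\sigma)^{d/(2\eta)}$.*

If $R\ge\sigma^2$ and $\eta\ne d$, the middle term in Theorem 2 is at most the last one. The three theorems therefore give the following.

**Corollary 1 (Minimax Complexity).** *Under the hypotheses of Theorem 3(b),*
$$\Gamma_{\rm ran}\asymp\sqrt\sigma\log\frac\Delta\epsilon+R^{\frac d{2\eta+d}}+\sigma^{\frac{2\eta}{4\eta+d}}R^{\frac d{4\eta+d}}.$$
*Suppose also that $R\ge\sigma^2$. If $\eta<d$, or if $\eta>d$ and $p\ge\sigma(R/\sigma)^{d/(2\eta)}$, then*
$$\Gamma_{\rm det}\asymp\sqrt\sigma\log\frac\Delta\epsilon+\Xi R^{\frac d{2\eta}}.$$

The randomized complexity has three regimes. For $R\le\sqrt\sigma$, the whole sum is no harder to minimize than a single function. For $\sqrt\sigma\le R\le\sigma^{1+2\eta/d}$, the second term of $\Psi$ is the larger one. Beyond that range, the first term is larger, and it does not involve $\sigma$.

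The threshold $p_0$ does not depend on $L_2$, so the lower bound covers all three regimes. For $\eta>d$, the extra condition on $p$ holds for all large $p$ when the other constants are fixed.

## 3 Proofs for Interpolation and Cubature

### 3.1 Proof of Proposition 1

Fix a cell that contains samples. The restrictions to these samples of the polynomials of degree at most $l$ form a space with a basis $q_1,\dots,q_k$, where $k\le D$. Choose samples $y_1,\dots,y_k$ in the cell that maximize $|\det(q_i(y_j))|$. The maximum is positive.

By Cramer's rule, the Lagrange functions $\ell_j$ of these nodes satisfy $|\ell_j|\le1$ at every sample in the cell. On this cell, define $\mathcal I_mg=\sum_j\ell_j\,g(y_j)$. This operator reproduces polynomials of degree at most $l$, and it increases supremum norms by a factor of at most $D$. Apply it to the remainder in (3). ∎

### 3.2 Proof of Proposition 2

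For $0\le k\le J$, let $b_k$ be the least element of $\{1,2,4,\dots\}$ that is at least $N\sqrt{2^{-kd}\rho_k/Z}$. Let $b_{J+1}=1$. These numbers are nonincreasing in $k$. Since $Z\ge N$,
$$\sum_{k=0}^J2^{kd}b_k\le2N+2N=4N,\qquad G:=\sum_{k=0}^{J+1}\frac{\rho_k}{b_k}\le\frac ZN+1\le\frac{2Z}N. \tag{5}$$

*The rule.* The nonnegative weightings of $\mathcal D$ that agree with $\nu$ on $\mathcal P^{2l}_{2^J}$ form a nonempty polytope defined by $D_2N$ equations. A vertex has at most $D_2N$ nonzero weights. Take these weighted samples as the initial block.

A block with weights $w$ can be *halved at level $k$* as follows. Consider the polytope
$$\Big\{0\le w'\le w:\ \sum_iw_i'q(x_i)=\frac12\sum_iw_iq(x_i)\ \text{ for all }q\in\mathcal P^{2l}_{2^k}\Big\}.$$
It contains $w/2$, so it has a vertex $w'$. At most $D_22^{kd}$ coordinates of $w'$ lie strictly between their bounds. Replace the block by two consecutive blocks with weights $w'$ and $w-w'$, and delete entries of weight zero. The list grows by at most $D_22^{kd}$ entries.

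For $k=J,J-1,\dots,0$ in turn, halve all blocks at level $k$ repeatedly until there are $b_k$ of them. By (5), the final length is at most
$$D_2N+D_2\sum_{k=0}^J2^{kd}(b_k-b_{k+1})\le4D_2N.$$
Finally, split each entry into $\lceil Nw_i\rceil$ consecutive copies of equal weight. This adds at most $N$ entries and makes every weight at most $1/N$.

The polynomial spaces are nested. Hence, for each $k\le J$, the list consists of $b_k$ consecutive blocks, each of which agrees with $\nu/b_k$ on $\mathcal P^{2l}_{2^k}$.

*The frame.* First let $h$ be a single row. For $0\le k\le J$, let $\Pi_k$ be the $\|\cdot\|_w$-orthogonal projection onto $\mathcal P^l_{2^k}$. Let $\Pi_{-1}$ be the projection onto constants, and let $\Pi_{J+1}$ be the identity. Put $h^{(k)}=(\Pi_k-\Pi_{k-1})h$. Each $h^{(k)}$ has weighted mean zero, and $h-\bar h=\sum_{k=0}^{J+1}h^{(k)}$.

For $k\le J$, both $h^{(k)}$ and its square are restrictions of members of $\mathcal P^{2l}_{2^k}$. So on each of the $b_k$ blocks,
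$$\sum w_j=\frac1{b_k},\qquad\sum w_jh_j^{(k)}=0,\qquad\sum w_j\big(h_j^{(k)}\big)^2=\frac{\|h^{(k)}\|_w^2}{b_k}.$$
These identities also hold for $k=J+1$, with the whole list as the only block. A prefix of the list consists of whole blocks and part of one more. Two applications of Cauchy–Schwarz give
$$\Big|\sum_{j\le i}w_j(h_j-\bar h)\Big|^2\le\Big(\sum_k\frac{\|h^{(k)}\|_w}{b_k}\Big)^2\le G\sum_k\frac{\|h^{(k)}\|_w^2}{b_k\rho_k}. \tag{6}$$

The right side is a positive semidefinite quadratic form in $h$, so it equals $\|hA_0\|^2$ for some $A_0\in\mathbb R^{T\times T}$. By (6), the $i$th prefix sum equals $hA_0\Phi_i'$ for some vector $\Phi'_i$ with $\|\Phi_i'\|\le1$. We may take $\Phi_0'=\Phi_T'=0$. Then $A=[A_0,0]$ and $\Phi_i=(\Phi_i',\sqrt{1-\|\Phi_i'\|^2})$ form a frame.

For a matrix $h$, sum the quadratic form over the rows and use $\|h^{(k)}\|_w\le e_k(h)$. This gives $\|hA\|^2\le G^2\max_k(e_k(h)/\rho_k)^2$, and (5) finishes the proof. ∎

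## 4 Proofs of Convergence Analysis

### 4.1 Proof of Theorem 1

*One step.* Write $\omega=\omega_{s-1}$ and $z^+=z-\alpha g$. Put $\zeta=(1+D)\delta_m$, so that $\zeta^2=\mu\epsilon R'm^{-2\eta}$. Conditionally on the past, $\mathbb Eg=\nabla F(y)$. By (2) and Proposition 1,
$$\mathbb E\|g-\nabla F(y)\|^2\le\mathbb E\|\nabla f(X;y)-c(X)\|^2\le4L_1B_F(\omega,y)+2\zeta^2. \tag{7}$$

The parameters satisfy $\tau\le\frac12$ and $8L_1\tau\alpha\le1$. Convexity, expansion of a square, and smoothness give, respectively,
$$\begin{aligned}
\mathcal E(y)&\le(1-\tau)\mathcal E(\omega)+\tau\langle\nabla F(y),z-\theta_*\rangle-(1-\tau)B_F(\omega,y),\\
\tau\langle\nabla F(y),z-\theta_*\rangle&=\frac\tau{2\alpha}\big(\|z-\theta_*\|^2-\mathbb E\|z^+-\theta_*\|^2\big)+\frac{\tau\alpha}2\mathbb E\|g\|^2,\\
\mathbb E\,\mathcal E(y^+)&\le\mathcal E(y)-\tau\alpha\|\nabla F(y)\|^2+\frac{\tau\alpha}2\mathbb E\|g\|^2.
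\end{aligned}$$
Add these relations. The squared gradient terms combine into $\tau\alpha\,\mathbb E\|g-\nabla F(y)\|^2$. Since $4L_1\tau\alpha\le1-\tau$, (7) yields
$$\mathbb E\,\mathcal E(y^+)\le(1-\tau)\mathcal E(\omega)+\frac\tau{2\alpha}\big(\|z-\theta_*\|^2-\mathbb E\|z^+-\theta_*\|^2\big)+2\tau\alpha\zeta^2.$$

*One stage.* Average over the $N$ inner steps, sum over $s$, and use convexity of $\mathcal E$. Conditionally on $\theta_0$, the output $\theta$ satisfies
$$\mathbb E\,\mathcal E(\theta)\le\frac{\mathcal E(\theta_0)}{\tau S}+\frac{\|\theta_0-\theta_*\|^2}{2\alpha NS}+2\alpha\zeta^2\le\frac{\mathcal E(\theta_0)}4+\frac\epsilon2.$$
Thus $\mathbb E\,\mathcal E(\theta_0)\le2\epsilon$ implies $\mathbb E\,\mathcal E(\theta)\le\epsilon$.

*Query count.* A stage makes at most
$$2NS\le2\big(17N+\sqrt{512\sigma N}+32R'm^{-2\eta}\big)$$
queries. By the definition of $m_*$, each of $m_*^d$, $\sqrt{\sigma m_*^d}$, and $R'm_*^{-2\eta}$ is at most $\Psi(R')$. Also $m_*\le m\le\max\{1,2m_*\}$. So the count is at most an absolute constant times $2^dD(\sqrt\sigma+\Psi(R'))$.

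Since $1+D\le2^{l+d+1}$ and $d^l/l!\le e^d$,
$$(1+D)\frac{(d/2)^\eta}{l!}\le2^{d+1}de^d\le(4e)^d.$$
Hence $\Psi(R')\le(4e)^{2d}\Psi(R)$. Note that $2(4e)^2<240$.

The stage with target $2^j\epsilon$ has $2^{-j}R$ in place of $R$, and
$$\sum_{j\ge0}\Psi(2^{-j}R)\le\frac{2(4\eta+d)}d\,\Psi(R).$$
Summing over the stages proves the theorem. ∎

### 4.2 Proof of Theorem 2

Let $f_i=f(x_i;\cdot)$ and $\hat F=\sum_iw_if_i$. Let $\hat\theta$ minimize $\hat F$, and put $\hat{\mathcal E}=\hat F-\hat F(\hat\theta)$. The following lemma is the main step.

**Lemma 1 (Cyclic Descent Bound).** *Let $h$ have columns $h_i=\nabla f_i(\bar y)-\nabla f_i(\theta_0)$. Then*
$$K\hat{\mathcal E}(\bar y)\le\kappa\,\hat{\mathcal E}(\theta_0)+\frac{\|\theta_0-\hat\theta\|^2}\alpha+\frac\alpha2\|hA\|^2.$$

*Proof.* Put $g_i^*=\nabla f_i(\bar y)$, $\lambda_i=g_i^*-\nabla\hat F(\bar y)$, and $a_i^k=g_i^k-\lambda_i$. The $\lambda_i$ depend on the output, which is harmless because the argument is deterministic. We bound
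$$\Sigma=\sum_{k,i}w_i\langle a_i^k,\theta_i^k-\hat\theta\rangle$$
from above and below. Both bounds involve
$$P=\sum_iw_i\Big(\|g_i^K-g_i^*\|^2+\sum_{k=1}^K\|g_i^k-g_i^{k-1}\|^2\Big).$$

*Step 1: an energy identity.* By the choice of $\xi_i$, step $(k,i)$ maps $(u,U)$ to $(u^+,U^+)$ in such a way that, with $v=v_i^k$,
$$v=\frac{u+u^+}2,\qquad U^+-U=v\phi_i^{\mathsf T},\qquad u^+-u=-\alpha w_ig_i^k-\frac{U+U^+}2\phi_i. \tag{8}$$
Define $U_i^*=\hat\theta\Phi_i^{\mathsf T}-\alpha g^*A$. By (4), and because $\|\Phi_i\|=\|\Phi_{i-1}\|$,
$$U_i^*-U_{i-1}^*=\hat\theta\phi_i^{\mathsf T},\qquad\frac{U_{i-1}^*+U_i^*}2\phi_i=-\alpha w_i\lambda_i.$$
So the transition $(\hat\theta,U_{i-1}^*)\mapsto(\hat\theta,U_i^*)$ also satisfies (8), with $v=\hat\theta$ and with $\lambda_i$ in place of $g_i^k$.

Subtract the two systems, and let $W=\frac12(U-U_{i-1}^*+U^+-U_i^*)$. We get
$$\begin{aligned}
\tfrac12\|u^+-\hat\theta\|^2-\tfrac12\|u-\hat\theta\|^2&=-\langle v-\hat\theta,\ \alpha w_ia_i^k+W\phi_i\rangle,\\
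\tfrac12\|U^+-U_i^*\|^2-\tfrac12\|U-U_{i-1}^*\|^2&=\langle v-\hat\theta,\ W\phi_i\rangle.
\end{aligned}$$
On adding, the terms with $W$ cancel. The left sides telescope over all steps, because $U_T^*=U_0^*$. Initially $U-U_0^*=(\theta_0-\hat\theta)\Phi_0^{\mathsf T}+\alpha hA$, and these two summands are orthogonal since $hA\Phi_0=0$. Therefore
$$\sum_{k,i}w_i\langle a_i^k,v_i^k-\hat\theta\rangle\le\frac{\|\theta_0-\hat\theta\|^2}\alpha+\frac\alpha2\|hA\|^2. \tag{9}$$

*Step 2: the prediction error.* We have $\theta_i^k-v_i^k=\xi_i\alpha w_i(a_i^k-a_i^{k-1})$, where $0<\xi_i\alpha w_i\le\kappa/(2L_1)$. Moreover,
$$\sum_k\langle a_i^k,a_i^k-a_i^{k-1}\rangle\le\frac12\|a_i^K\|^2+\frac12\sum_k\|g_i^k-g_i^{k-1}\|^2.$$
Since $a_i^K=g_i^K-g_i^*+\nabla\hat F(\bar y)$, (2) gives $\frac12\|a_i^K\|^2\le\|g_i^K-g_i^*\|^2+2L_1\hat{\mathcal E}(\bar y)$. Together with (9), this shows
$$\Sigma\le\frac{\|\theta_0-\hat\theta\|^2}\alpha+\frac\alpha2\|hA\|^2+\frac{\kappa P}{2L_1}+\kappa\,\hat{\mathcal E}(\bar y). \tag{10}$$

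*Step 3: convexity.* Let $\varphi_i(y)=f_i(y)-f_i(\hat\theta)-\langle\lambda_i,y-\hat\theta\rangle$. Then $\nabla\varphi_i(y_i^k)=a_i^k$, $\varphi_i(\hat\theta)=0$, and $\sum_iw_i\varphi_i=\hat{\mathcal E}$.

Since $\theta_i^k=y_i^k+(\kappa+k-1)(y_i^k-y_i^{k-1})$, convexity and (2) give
$$\langle a_i^k,\theta_i^k-\hat\theta\rangle\ge(\kappa+k)\varphi_i(y_i^k)-(\kappa+k-1)\varphi_i(y_i^{k-1})+\frac\kappa{2L_1}\|g_i^k-g_i^{k-1}\|^2.$$
This telescopes in $k$. All the $\varphi_i$ have the same gradient $\nabla\hat F(\bar y)$ at $\bar y$, and $\sum_iw_i(y_i^K-\bar y)=0$. So (2) also gives
$$\sum_iw_i\varphi_i(y_i^K)\ge\hat{\mathcal E}(\bar y)+\frac1{2L_1}\sum_iw_i\|g_i^K-g_i^*\|^2.$$
Hence
$$\Sigma\ge(\kappa+K)\hat{\mathcal E}(\bar y)-\kappa\,\hat{\mathcal E}(\theta_0)+\frac{\kappa P}{2L_1}.$$
Comparing with (10) proves the lemma. ∎

*Accuracy of a stage.* The rule agrees with $\nu$ on $\mathcal P^l_{2^J}$. By (3), $\|\nabla F-\nabla\hat F\|\le\zeta:=2\delta_{2^J}$ everywhere, and $\zeta^2\le\mu\epsilon/4$. Thus
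$$\mathcal E(\theta)\le\hat{\mathcal E}(\theta)+\zeta\|\theta-\theta_*\|\le\hat{\mathcal E}(\theta)+\tfrac12\mathcal E(\theta)+\zeta^2/\mu.$$
The same argument applies with $F$ and $\hat F$ exchanged, so
$$\mathcal E\le2\hat{\mathcal E}+\epsilon/2,\qquad\hat{\mathcal E}\le2\mathcal E+\epsilon/2. \tag{11}$$
In particular, $\hat{\mathcal E}(\theta_0)\le5\epsilon$.

Let $h$ be as in Lemma 1. Comparing both gradients in $h_i$ with $\nabla f_i(\hat\theta)$ and using (2), we obtain
$$e_k(h)^2\le\|h\|_w^2\le4L_1\big(\hat{\mathcal E}(\bar y)+5\epsilon\big).$$
For $k\ge1$, (3) also gives $e_k(h)\le2\delta_{2^{k-1}}=2^{(J+1-k)\eta}\zeta$. Hence $e_k(h)^2\le4\mu\rho_k^2(\hat{\mathcal E}(\bar y)+5\epsilon)$ for every $k$. Proposition 2 and Lemma 1 now yield
$$\begin{aligned}
\hat{\mathcal E}(\bar y)&\le\frac{800\sigma\epsilon}{NK^2}+\frac\epsilon{16}+\frac{1280Z^2}{N^2K^2}\big(\hat{\mathcal E}(\bar y)+5\epsilon\big)\\
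&\le\frac\epsilon{200}+\frac\epsilon{16}+\frac{\hat{\mathcal E}(\bar y)+5\epsilon}{125}.
\end{aligned}$$
So $\hat{\mathcal E}(\bar y)\le\epsilon/4$, and (11) gives $\mathcal E(\bar y)\le\epsilon$.

*Query count.* A stage makes $(K+1)T\lesssim Z+\sqrt{\sigma N}$ queries. By minimality of $J$, we have $N\lesssim1+R^{d/(2\eta)}$. Substituting $j=J+1-k$ in the definition of $Z$ gives
$$\sqrt Z\le\sigma^{1/4}+\sqrt{2^dN}\,\sum_{j\ge1}\Big(2^{-jd}\min\{\sqrt\sigma,2^{j\eta}\}\Big)^{1/2}.$$
Split the sum where $2^{j\eta}=\sqrt\sigma$. Both parts are geometric, except that the terms of the first part are constant when $\eta=d$. In all cases the sum is $\lesssim\sqrt\Xi$, so $Z\lesssim\sqrt\sigma+\Xi N$.

Since $\Xi\lesssim\sqrt\sigma$, a stage costs $\lesssim\sqrt\sigma+\sqrt\sigma R^{d/(4\eta)}+\Xi R^{d/(2\eta)}$. The last two terms sum geometrically over the stages. ∎

### 4.3 Proof of Proposition 3

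Since $D\le2^{l+d}$ and $\eta\le t'd$, we have $C(d,\eta)\le e^{C_1d}\le n^{C_1c}$, where $C_1$ depends only on $t'$. The bracket in Theorem 1 is $O(n^{a/(ta+1)})$. As $a/(ta+1)<1/t$, any sufficiently small $c$ works. ∎

## 5 Proofs of Lower Bounds

We stop every algorithm after its budget of $Q$ queries, so that it has an output on every transcript. To refute a randomized algorithm, it suffices to find a random loss for which $\mathbb E[\mathcal E(\text{output})\,\mathbf 1\{\text{admissible}\}]>\epsilon$. Note that $\Gamma_{\rm ran}\ge1$, as the two losses $\frac\mu2\|\theta\pm\theta_1\|^2$ with $\frac\mu2\|\theta_1\|^2=\Delta$ show.

Let $N=m^d$ and $n\ge N$. Spread the $n$ samples as evenly as possible over the centers of the $N$ cells. Appendix A constructs functions $\psi_i:[0,1]^d\to[0,1]$, supported in the respective cells and with $\nu(\psi_i)=1/(2N)$, and a constant $c_0=c_0(d,\eta)\in(0,1]$ with the following property. The loss
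$$f(x;\theta)=f_0(\theta)+\sum_{i=1}^N\psi_i(x)h_i(\theta) \tag{12}$$
satisfies Assumption 2 whenever $\|\nabla h_i\|_\infty\le a/\sqrt p$ everywhere and
$$a^2\le c_0^2\,\mu\epsilon R\,m^{-2\eta}. \tag{13}$$
For such a loss, $F=f_0+\frac1{2N}\sum_ih_i$, and each query involves at most one $h_i$.

### 5.1 Proof of Theorem 3(a)

We adapt Bakhvalov's argument [2]. Take $f_0=\frac\mu2\|\theta\|^2$ and $h_i=as_i\langle e,\theta\rangle$, where $e=(1,\dots,1)/\sqrt p$ and $s_i\in\{0,\pm1\}$. With $Y=\sum_is_i$,
$$\mathcal E(\theta)=\frac\mu2\Big\|\theta+\frac{aY}{2\mu N}e\Big\|^2.$$
In each case below, let $m$ be the largest positive integer satisfying (13). If there is none, then $R\lesssim1$ and the claim is trivial. Suppose that $Q\le N/2$.

*Deterministic algorithms.* Take $a^2=64\mu\epsilon$, so that $N\asymp R^{d/(2\eta)}$. Answer all queries as if $s=0$. Then set $s_i$ to a common sign on the unvisited cells. Both signs give $\mathcal E(0)\le8\epsilon$. For one of them, the output has error at least $a^2/(32\mu)=2\epsilon$.

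*Randomized algorithms.* Take $a^2=1000\mu\epsilon N$, so that $N\asymp R^{d/(2\eta+d)}$. Let the $s_i$ be independent uniform signs. The loss is admissible when $Y^2\le8N$, which has probability at least $7/8$.

The error of the output is at least $125\epsilon(Y-\hat Y)^2/N$, where $\hat Y$ is a function of the output. Given the algorithm's randomness and the signs of the visited cells, $Y$ is a translate of a sum of at least $N/2$ independent signs. Each of its values therefore has probability at most $\min\{\frac12,\sqrt{2/N}\}$.

At most $\lceil\sqrt N/6\rceil$ of these values satisfy $|Y-\hat Y|<\sqrt N/6$. So this event has probability at most $1/2$. The expected error on admissible losses is at least $\frac38\cdot\frac{125}{36}\epsilon>\epsilon$. ∎

### 5.2 Proof of Theorem 3(b)

Call a differentiable $H:\mathbb R^T\to\mathbb R$ a *$\gamma$-chain* if the following holds for every $r\in[T]$. Whenever $|z_j|\le\gamma$ for all $j\ge r$, the gradient $\nabla H(z)$ is supported on $[r]$ and equals $\nabla H(z_1,\dots,z_r,0,\dots,0)$.

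Let $H$ be a convex $\gamma$-chain with $M$-Lipschitz gradient and $\|\nabla H\|_1\le a$. Fix $\varrho\ge a/\mu$. Let $\chi$ be the odd function with
$$\chi'(t)=\min\{1,(2-\sqrt p\,|t|/\varrho)_+\},$$
applied to vectors coordinatewise. It fixes every $\theta$ with $\|\theta\|_\infty\le\varrho/\sqrt p$, and $\|\chi(\theta)\|\le\min\{\|\theta\|,2\varrho\}$.

Let $V_i\in\mathbb R^{p\times T}$ have columns $v_{ij}$, all independent and uniform on $\{\pm p^{-1/2}\}^p$. In (12), take
$$f_0=\mu\|\theta\|^2,\qquad h_i(\theta)=H\big(V_i^{\mathsf T}\chi(\theta)\big).$$
Then $\|\nabla h_i\|_\infty\le a/\sqrt p$.

**Lemma 2 (Hidden Chains).** *Suppose that $3\mu+2M\le L_1$ and $0<\vartheta\le1$. Consider any algorithm making at most $Q$ queries, and let $q_i$ be the number it makes in cell $i$. If $p$ exceeds a threshold determined by upper bounds on $Q$, $NT$, $\varrho/\gamma$, and $1/\vartheta$, then with probability at least $1/2$ all of the following hold.*

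1. *Distinct vectors $v_{ij}$ have inner products of magnitude at most $\vartheta/(NT)$. Hence their Gram matrix is within $\vartheta$ of the identity in operator norm.*
2. *The loss satisfies Assumptions 1 and 3.*
3. *The output $\theta$ satisfies $|\langle v_{ij},\chi(\theta)\rangle|\le\gamma$ for all $i$ and all $j>q_i$.*

*Proof.* By Hoeffding's inequality, item 1 fails with probability at most $(NT)^2\exp(-p\vartheta^2/(2N^2T^2))$.

Assume item 1, and let $\tilde H(y)=H(V_i^{\mathsf T}y)$. This function is convex with $2M$-Lipschitz gradient, and
$$B_{h_i}(\theta',\theta)=B_{\tilde H}(\chi(\theta'),\chi(\theta))+\sum_{k=1}^p\partial_k\tilde H(\chi(\theta))\,B_\chi(\theta_k',\theta_k).$$
The first term lies in $[0,M\|\theta'-\theta\|^2]$. The second has magnitude at most $\frac a{2\varrho}\|\theta'-\theta\|^2\le\frac\mu2\|\theta'-\theta\|^2$. So the Bregman divergence of $f(x;\cdot)$ lies between $\frac\mu2\|\theta'-\theta\|^2$ and $\frac{3\mu+2M}2\|\theta'-\theta\|^2$. This gives item 2.

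For item 3, consider a simulated run in which the $r$th query in cell $i$ is answered with the columns of $V_i$ beyond the $r$th set to zero. At any time in this run, conditionally on the past, the columns not yet used are independent and uniform. By Hoeffding's inequality, except with probability
$$2(Q+1)NT\exp\big(-p\gamma^2/(8\varrho^2)\big),$$
every query point and the output satisfy $|\langle v_{ij},\chi(\theta)\rangle|\le\gamma$ for all columns not used before that point was chosen. On this event, the chain property shows by induction that every simulated answer equals the true one. So the two runs coincide, and item 3 holds. ∎

We apply the lemma twice.

*The logarithmic term.* Here we use a loss that does not depend on $x$, by taking $N=1$ and replacing $\psi_1$ with the constant $1$. Assumption 2 is then automatic, and Lemma 2 is unaffected.

Let $Q$ be the largest integer below $\frac{\sqrt\sigma}{16}\log\frac\Delta{32\epsilon}$. Put $M=(L_1-3\mu)/2\ge L_1/8$. Define $\beta\in(0,1)$ and $b>0$ by
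$$\frac{(1-\beta)^2}\beta=\frac{8\mu}M,\qquad\frac{\mu b^2}{1-\beta}=\frac\Delta2.$$
Then $\log(1/\beta)\le(1-\beta)/\sqrt\beta\le8/\sqrt\sigma$. Choose $T\ge Q+2$ with $\beta^{2(T-Q)}\le1/2$.

For $\gamma\ge0$, let $\varphi_\gamma$ be the even function with $\varphi_\gamma(0)=0$ and $\varphi_\gamma'(t)=\min\{(t-2\gamma)_+,b\}$ for $t\ge0$. Set
$$H_\gamma(z)=\frac M4\Big[\sum_{j<T}\varphi_\gamma(z_j-z_{j+1})+(1-\beta)\varphi_\gamma(z_T)\Big]-\frac{2\mu b}{1-\beta}z_1.$$
This is a convex $\gamma$-chain with $M$-Lipschitz gradient, and $\|\nabla H_\gamma\|_1\le a$ for some $a$ independent of $\gamma$. Take $\varrho=\max\{a/\mu,Tb\}$.

Differentiation shows that $G(z)=\mu\|z\|^2+H_0(z)$ is minimized at $z_j^*=b\beta^{j-1}$, with $G(z^*)=-\Delta/2$. If $z_j=0$ for all $j>Q$, then
$$G(z)-G(z^*)\ge\mu\sum_{j>Q}(z_j^*)^2\ge\frac\Delta8\beta^{2Q}>4\epsilon. \tag{14}$$

On the event of Lemma 2, writing $z=V_1^{\mathsf T}\chi(\theta)$, we have
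$$F(\theta)\ge\frac\mu{1+\vartheta}\|z\|^2+H_\gamma(z),\qquad F(V_1z^*)=\mu\|V_1z^*\|^2+H_\gamma(V_1^{\mathsf T}V_1z^*).$$
Let $\gamma,\vartheta\to0$. The first right side converges to $G$ locally uniformly, and it is coercive uniformly in $\gamma$ and $\vartheta$. The second converges to $G(z^*)$, uniformly over the event and in $p$.

By (14), we can therefore fix $\gamma,\vartheta>0$, independent of $p$, such that two things hold on the event. First, $\mathcal E(0)\le\Delta$. Second, $\mathcal E(\theta)>3\epsilon$ whenever $|z_j|\le\gamma$ for all $j>Q$. For large $p$, Lemma 2 then shows that $Q$ queries do not suffice. Thus
$$\Gamma_{\rm ran}\gtrsim\sqrt\sigma\log(\Delta/\epsilon). \tag{15}$$
By rescaling to $\mu=\epsilon=1$, the threshold on $p$ depends only on $\sigma$ and $\Delta/\epsilon$.

*The mixed term.* Put
$$\Lambda=\sigma^{\frac{2\eta}{4\eta+d}}R^{\frac d{4\eta+d}},\qquad m_1=\Big(\frac{c_0^2R}{20\sqrt\sigma}\Big)^{\frac2{4\eta+d}},$$
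so that $\Lambda\asymp\sqrt{\sigma m_1^d}$. If $m_1<1$, then $\Lambda\lesssim\sqrt\sigma$ and (15) suffices. If $3075m_1^d>\sigma$, then $\sigma\lesssim R^{d/(2\eta+d)}$, so $\Lambda\lesssim R^{d/(2\eta+d)}$ and part (a) suffices.

Otherwise, set
$$m=\lfloor m_1\rfloor,\qquad N=m^d,\qquad T=\Big\lfloor\sqrt{\frac\sigma{3075N}}\Big\rfloor,$$
$$a^2=1024\mu\epsilon NT,\qquad b=\frac a{16\mu NT},\qquad\gamma=\frac b{96T}.$$
Then $m,T\ge1$, $NT\asymp\Lambda$, and $ab=64\epsilon$. Condition (13) holds because $1024NT\le20\sqrt{\sigma N}$. Define
$$H(z)=a\max_\pi\Big\{\sum_{j=1}^T\pi_j(z_j-4j\gamma)-\frac\gamma2\|\pi\|^2\Big\},$$
where $\pi$ ranges over probability vectors. This function is convex, and its gradient is $a$ times the maximizer. Hence $\|\nabla H\|_1=a$, and $\nabla H$ is Lipschitz with constant $M=a/\gamma=1536\mu NT^2$. In particular, $3\mu+2M\le L_1$.

The maximizer has the form $\pi_j=(z_j-4j\gamma-\lambda)_+/\gamma$ for some $\lambda\in\mathbb R$. If $|z_j|\le\gamma$ for all $j\ge r$, then $\pi_r\le1$ forces $\lambda\ge-(4r+2)\gamma$. This gives $\pi_j=0$ for $j>r$, so $H$ is a $\gamma$-chain.

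Apply Lemma 2 with $\varrho=a/\mu$, $\vartheta=1/2$, and $Q\le NT/64$. The quantities $Q$, $NT$, and $\varrho/\gamma$ are at most $\sigma$, so the threshold on $p$ depends only on $\sigma$. We work on the event of the lemma.

The point $\theta^\circ=-b\sum_{i,j}v_{ij}$ is fixed by $\chi$. It satisfies $\|\theta^\circ\|^2\le2b^2NT$ and $\langle v_{ij},\theta^\circ\rangle\le-b/2$ for all $i,j$. Hence
$$F(\theta_*)\le2\mu b^2NT-\frac{ab}4=-\frac{ab}8. \tag{16}$$

Taking $\pi$ to be a point mass at $T$, or uniform, shows that $H(z)/a$ is at least $z_T-5T\gamma$ and at least $\frac1T\sum_jz_j-5T\gamma$. Given $\theta$, let $I\subseteq[N]$ be any set such that $\langle v_{iT},\chi(\theta)\rangle\ge-\gamma$ for all $i\notin I$. Use the first bound outside $I$ and the second inside $I$. Since $\|\sum_{i\in I}\sum_jv_{ij}\|^2\le2|I|T$,
$$F(\theta)\ge\mu\|\theta\|^2-\frac{a\sqrt{2|I|T}}{2NT}\|\theta\|-3aT\gamma\ge-2ab\frac{|I|}N-\frac{ab}{32}. \tag{17}$$

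Taking $I=[N]$ and using $F(0)\le0$ gives $\mathcal E(0)\le3ab\le\Delta$. So the loss is admissible. At the output we may take $I=\{i:q_i\ge T\}$, which has at most $N/64$ elements. Then (16) and (17) give an error of at least $ab/16=4\epsilon$.

This happens with probability at least $1/2$, so $\Gamma_{\rm ran}>NT/64\gtrsim\Lambda$. Together with (15) and part (a), this proves part (b). ∎

### 5.3 Proof of Theorem 3(c)

We adapt the resisting oracle of [20], using directions whose coordinates are all small. If $\sigma<33$, part (a) suffices. Otherwise, let $m$ be the largest positive even integer with $m^{2\eta}\le c_0^2R/(125\sigma)$. If there is none, then $R\lesssim\sigma$ and (15) suffices. Set
$$N=m^d,\qquad T=\lfloor\sqrt{\sigma/33}\rfloor,\qquad M=8\mu T^2,\qquad b^2=\frac{4\epsilon}{\mu T}.$$
Then $NT\asymp\sqrt\sigma(R/\sigma)^{d/(2\eta)}$ and $p\ge\sigma N\ge T(NT+2)$.

Let $\varphi$ be the even function with $\varphi(0)=0$ and $\varphi'(t)=M\min\{t,b/T\}$ for $t\ge0$. In (12), take
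$$f_0=\frac\mu2\|\theta\|^2,\qquad h_i(\theta)=\sum_{r=1}^Ts_{ir}\,\varphi(z_{r-1}-z_r),$$
where $z_0=b$ and $z_r=\langle v_r,\theta\rangle$. The unit vectors $v_r$ will be supported on disjoint sets of $k=\lfloor p/T\rfloor$ coordinates. We choose them, and the $s_{ir}\in\{0,1\}$, during the run.

Suppose the algorithm makes $NT/2$ queries, padding if necessary. Divide them into $T$ rounds of $N/2$ queries. In round $r$, answer using only the terms of $h_i$ with index less than $r$. At the end of the round, do the following.

- Set $s_{ir}=1$ for exactly $N/2$ cells not visited in this round, and $s_{ir}=0$ for the others.
- Choose $v_r$ orthogonal to all query points so far, and also to the output if $r=T$.

The orthogonality conditions are at most $NT/2+1\le k/2$ linear equations. A vertex of the corresponding section of $[-1,1]^k$ has at least $k/2$ coordinates equal to $\pm1$. Normalizing such a vertex gives $\|v_r\|_\infty\le\sqrt{2/k}\le2\sqrt{T/p}$.

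The answers are consistent with the final loss. Indeed, for a query in cell $i$ during round $r$, we have $s_{ir}=0$ and $z_r=\dots=z_T=0$. So the omitted terms have zero gradient.

The loss is $\mu$-strongly convex, and its gradient is Lipschitz with constant $\mu+4M\le L_1$. Because the supports are disjoint,
$$\|\nabla h_i\|_\infty\le\frac{2Mb}T\cdot2\sqrt{\frac Tp}=\frac{64T\sqrt{\mu\epsilon}}{\sqrt p}.$$
Since $4096T^2\le125\sigma$, condition (13) holds. Moreover,
$$F(\theta)=\frac\mu2\|\theta\|^2+\frac14\sum_{r=1}^T\varphi(z_{r-1}-z_r)\ge0,$$
and $F(0)\le8\epsilon$. So the loss is admissible.

Finally, $F(b\sum_rv_r)=2\epsilon$. The output has $z_T=0$, so by Jensen's inequality its value is at least $\frac T4\varphi(b/T)=4\epsilon$. Hence $\Gamma_{\rm det}>NT/2$. ∎

## 6 Conclusion

We determined the randomized oracle complexity of strongly convex ERM with data-smooth losses, for large $p$ and up to constants depending on $d$ and $\eta$. We did the same for deterministic algorithms when $R\ge\sigma^2$ and $\eta\ne d$.

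Three questions remain open. First, our deterministic bounds need not match when $R<\sigma^2$, and a factor $\log^2\sigma$ remains at $\eta=d$. Second, the minimax quantities are worst cases over the sample size, and we have not determined the sharp dependence on $n$ when $n$ is small. Third, it would be useful to attain these rates without knowing $\eta$ and $L_2$.

## Appendix A: Two Facts about Hölder Classes

*Taylor approximation.* The proposition in [8, Appendix A] states the following. If $g$ satisfies the Hölder condition of Assumption 2, then its degree-$l$ Taylor polynomial at $u$ has error at most $\frac{L_2}{l!}\|x-u\|_1^\eta$ at $x$. Expand each coordinate of $\nabla f(\cdot;\theta)$ at the center of each cell. Within the cell, $\|x-u\|_1\le d/(2m)$, which gives (3).

*Bump functions.* Fix a smooth $\psi:\mathbb R^d\to[0,1]$ with $\psi(0)=1$ and compact support in $(-\frac12,\frac12)^d$. Let $u_i$ be the cell centers. Each has empirical mass at least $\lfloor n/N\rfloor/n\ge1/(2N)$. So there are $t_i\in(0,1]$ such that $\psi_i(x)=t_i\psi(m(x-u_i))$ has $\nu(\psi_i)=1/(2N)$.

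Let $g=\sum_i\beta_i\psi_i$ with $|\beta_i|\le\beta$. The supports are disjoint, so each derivative of $g$ of order $l$ is bounded by $C\beta m^l$ and is $C\beta m^{l+1}$-Lipschitz in $\|\cdot\|_1$, where $C=C(d,\eta)$. Its increments are therefore at most
$$2C\beta m^l\min\{1,m\|x-x'\|_1\}\le2C\beta m^\eta\|x-x'\|_1^{\eta-l}.$$
Adding a constant to $g$ does not affect this bound. Take $\beta=a/\sqrt p$ and $c_0=\min\{1,1/(2C)\}$. Then (13) implies Assumption 2 for the loss (12).
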